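\documentclass[aps,pre,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tp}{^{\mathsf T}}

\begin{document}

\title{Replicas Can Replace Epochs: One-Pass Simulation of Lipschitz First-Order Learning Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Independent online learners that read one training set in different random orders, and are averaged at the end, are shown to reproduce offline first-order algorithms. For any such algorithm with a fixed number of epochs, Lipschitz entrywise updates and bounded modulation functions, there is a one-pass rule with linear memory whose replica average matches the offline output to any fixed mean-square accuracy per weight. The number of replicas is very large but independent of the dimension $K$. The result holds on every dataset with $O(K)$ examples and bounded operator norm. For the perceptron with Gaussian patterns and a Gaussian teacher, replicated online learning therefore comes arbitrarily close to the Bayes generalization error. With binary weights, a majority vote stores all but an arbitrarily small fraction of $\alpha K$ Gaussian patterns for $\alpha<0.327$.
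\end{abstract}

\maketitle

\section{Introduction}

The statistical physics of learning distinguishes offline algorithms, which return to the training set many times, from online algorithms, which use each example once. Message passing (MP) has versions of both kinds, and their performances differ markedly. For a perceptron with $K$ real weights trained on $\alpha K$ examples, the Bayes generalization error decays as $0.44/\alpha$~\cite{OH}, while the variationally optimal online rule gives $0.88/\alpha$~\cite{KC}. With binary weights, offline MP generalizes perfectly above $\alpha\approx1.49$~\cite{Barbier}, whereas Bayesian online learning needs $\alpha\approx4.4$~\cite{SW,Manoel}.

Alamino, Neirotti and Saad~\cite{ANS} proposed to treat the order dependence of online learning as a resource. They ran many replicas of an online MP rule on the same examples, each in its own order, and combined the results by a vote. From simulations at $K=21$ and a formal analogy with the variational rule, they suggested that this scheme could saturate the Bayes bound, and even reach the capacity $\alpha_c\approx0.83$ of the binary perceptron~\cite{KM}. Their proposal raises a general question. Can an average of learners that never communicate, and never see an example twice, do the work of an offline algorithm?

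Several lines of research come close to this question. (a) \emph{One-shot averaging} of independently trained models~\cite{Zinkevich} is statistically efficient when each model has many more examples than parameters~\cite{ZDW}. On disjoint shares of the data it loses a constant factor when the two numbers are comparable~\cite{RN,DS}. (b) In \emph{random-order graph streams}, one pass can simulate constant-query testers on bounded-degree graphs~\cite{MMPS} and short random walks~\cite{KKP}, because a small subgraph arrives in a usable order with constant probability. The cost of such exploration is factorial in its depth in the model of Ref.~\cite{CKKP}. This is the earlier idea closest to ours. (c) The \emph{power method} can be run on successive portions of a random-order stream, given a spectral gap and few heavy rows~\cite{KW}. To our knowledge, no simulation of this kind was known for nonlinear iterations on dense matrices with $O(K)$ rows. There, each weight depends on all the examples, and a portion of the data is a poor approximation of the whole.

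We show that the answer is positive for all first-order algorithms with a fixed number of epochs, Lipschitz entrywise updates and bounded modulation functions. Each is reproduced, to any fixed mean-square accuracy, by the plain average of a number of one-pass replicas that does not depend on $K$. The data need only have $O(K)$ examples and bounded operator norm; they need not be random. For the Gaussian perceptron this proves that the architecture of Ref.~\cite{ANS} can approach the Bayes bound.

The online rule is constructed from the algorithm to be simulated and is not the particular rule of Ref.~\cite{ANS}. We make no claim about error-free storage or about reaching $\alpha_c$. Replication removes the need for communication and for repeated presentations, but it increases the total work by a large constant factor.

Section~\ref{sec:problem} introduces the perceptron and the datasets considered. Section~\ref{sec:off} defines the offline algorithms and explains why their naive replication fails. The main theorem is stated in Section~\ref{sec:on} and deduced from three lemmas. Section~\ref{sec:perf} applies it to generalization and storage, and Section~\ref{sec:concl} lists open problems. The detailed derivations are given in the appendices.

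\section{Exemplar Problem -- the Perceptron}
\label{sec:problem}

A perceptron with weights $b\in\mathbb R^K$ assigns the label $\sgn(x\cdot b)$ to a pattern $x$. The training set consists of patterns $x_1,\dots,x_N$, which form the rows of a matrix $X$, and labels $y_\mu$. By \emph{Gaussian patterns} we mean independent entries $x_{\mu k}\sim\mathcal N(0,1/K)$. In the \emph{generalization} problem $y_\mu=\sgn(x_\mu\cdot b^0)$, where the teacher $b^0$ has independent standard Gaussian or uniform $\pm1$ entries. The generalization error of a student is then its angle with $b^0$ divided by $\pi$. In the \emph{storage} problem the labels are independent random signs, and one seeks $b\in\{\pm1\}^K$ that reproduces them.

The main theorem needs none of these distributions. Fix $\alpha,\rho>0$. An \emph{instance} is a matrix $X\in\mathbb R^{N\times K}$ with
\begin{equation}
N\le\alpha K,\qquad \|X\|_{\rm op}\le\rho,
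\label{eq:instance}
\end{equation}
together with arbitrary labels $y_\mu$ and arbitrary initial data $a_k$ at the synapses $k=1,\dots,K$. Both may be vectors of fixed dimension. Gaussian patterns, and random patterns with entries $\pm K^{-1/2}$, satisfy (\ref{eq:instance}) with high probability for $\rho=2+\sqrt\alpha$.

For an array indexed by examples or by synapses we write $\|V\|^2=K^{-1}\sum_i|V_i|^2$, reserving $|\cdot|$ for the Euclidean norm. Constants $C$ may depend on $\alpha$, $\rho$ and the algorithms under discussion, but never on the instance or its size.

\section{Offline Message Passing}
\label{sec:off}

A \emph{program} with $T$ epochs computes, for $t=1,\dots,T$,
\begin{equation}
m^t_k=\psi_t(a_k,h^1_k,\dots,h^{t-1}_k),\qquad
u^t_\mu=\sum_kx_{\mu k}m^t_k,\qquad
h^t_k=\sum_\mu x_{\mu k}\,G_t(y_\mu,u^t_\mu),
\label{eq:program}
\end{equation}
and outputs $v_k=\psi_{T+1}(a_k,h^1_k,\dots,h^T_k)$. All the maps are Lipschitz, between Euclidean spaces of fixed dimension, and the \emph{modulation functions} $G_t$ are bounded. We call $h^t$ a \emph{register}.

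Apart from the boundedness condition, these are the general first-order methods of Ref.~\cite{CMW}. Since $m^t$ may carry the earlier estimates as extra components, $G_t$ can recompute its earlier messages, so momentum and Onsager terms are allowed. Gradient descent on the logistic loss is a program. So is approximate message passing~\cite{Kabashima,Rangan} with deterministic coefficients, Lipschitz nonlinearities and truncated modulation functions.

The naive one-pass imitation of (\ref{eq:program}) gives each epoch its own random portion of the examples and rescales the sums. Its mean generally differs from $v$, for three reasons.

Firstly, an example in an offline algorithm feels the reaction to its own earlier messages, whereas an example seen once does not. Secondly, disjoint portions are not independent. If $h_k=\sum_\mu x_{\mu k}g_\mu$ is estimated from two of them, the product of the estimates has mean $h_k^2-\sum_\mu x_{\mu k}^2g_\mu^2$, and the missing term is of order one. Thirdly, a sampled register has fluctuations of order one, with an unknown distribution, which bias nonlinear functions of it. None of these errors decreases with the number of replicas. The three lemmas of the next section remove them in turn.

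\section{Replicated Online Message Passing}
\label{sec:on}

A \emph{seeded} program is one in which $a_k$ is supplemented by a standard Gaussian vector $\zeta_k$, and $y_\mu$ by a \emph{mark} $e_\mu=(\tau_\mu,\xi_\mu)$. Here $\tau_\mu$ is uniform on $[0,1]$, $\xi_\mu$ is a standard Gaussian vector, and all these seeds are independent and of fixed dimension. An \emph{online rule of width} $\gamma\le1/T$ is a seeded program such that
\begin{equation}
G_t(y,e,u)=0\quad\text{unless}\quad\tau\in I_t=\Big(\frac{t-1}T,\frac{t-1}T+\gamma\Big).
\end{equation}
We call its epochs \emph{stages}.

Such a rule runs in one pass over a uniformly shuffled training set. The learner attaches the order statistics of $N$ uniform variables to the examples as they arrive, which makes the times $\tau_\mu$ independent and uniform. An example arriving in $I_t$ causes the modulated Hebbian update
\begin{equation}
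h^t_k\leftarrow h^t_k+x_{\mu k}\,G_t\Big(y_\mu,e_\mu,\sum_lx_{\mu l}m^t_l\Big)
\end{equation}
and is then discarded. The learner stores $O(K)$ real numbers and uses on average a fraction at most $T\gamma$ of the examples. \emph{Replicas} are independent runs of one rule on one instance. Throughout this section $\E$ averages over seeds only.

\begin{theorem}
\label{thm:main}
Fix $\alpha,\rho,\varepsilon>0$, a program with $T$ epochs, and $0<\gamma\le1/T$. There are an online rule of width $\gamma$ and a constant $C$ with the following property. On every instance satisfying (\ref{eq:instance}), the output $\hat v$ of the rule and the output $v$ of the program satisfy $\|\E\hat v-v\|\le\varepsilon$, and the average $\bar v$ of $n$ replicas satisfies
\begin{equation}
\E\|\bar v-v\|^2\le\varepsilon^2+C/n .
\label{eq:main}
\end{equation}
If the output map of the program is bounded, so is that of the rule.
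\end{theorem}

Conversely, the average of a fixed number of replicas is itself a seeded program, and for a fixed rule it lies within $O(n^{-1/2})$ of the average of infinitely many. Replicated online rules and offline programs therefore have the same power, up to arbitrarily small error and the use of seeds.

To prove the theorem we simulate every intermediate quantity. A \emph{synapse readout of depth $t$} is an array $m_k=\psi(a_k,\zeta_k,h_k^1,\dots,h^t_k)$ with $\psi$ Lipschitz. An \emph{example readout of depth $t$} is an array $\phi(y_\mu,(Xm)_\mu)$, with $\phi$ Lipschitz and $m$ a synapse readout of depth $t$. The \emph{fields of depth $t$} are $(h^1,\dots,h^t)$ on the synapse side and the arrays $Xm$ on the example side, together with their components.

An array $V$ determined by the instance is \emph{simulable} by objects of a given kind if, for all $\varepsilon,\gamma>0$, some online rule of width at most $\gamma$ has such an object $\hat V$ with $\|\E\hat V-V\|\le\varepsilon$ on every instance. Four elementary facts will be used.

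(a) Write $\tau_\mu=\Phi(\text{standard Gaussian})$, with $\Phi$ the normal distribution function. Entrywise Lipschitz maps and multiplication by $X$ or $X\tp$ are Lipschitz in the Euclidean norm. Every field or readout $V$ is thus a $C$-Lipschitz function of a standard Gaussian vector, and Gaussian concentration gives
\begin{equation}
\E|V_i-\E V_i|^q\le(C\sqrt q)^q\qquad\text{for all $i$ and all $q\ge1$}.
\label{eq:subg}
\end{equation}

(b) For the same reason, changing an intermediate array by $\delta$ in $\|\cdot\|$ changes the later ones by at most $C\delta$.

(c) Several rules of width $\gamma$ can be run side by side on the same times $\tau_\mu$. Forming tuples and linear combinations therefore does not increase the width.

(d) If the synapse readouts, or the registers, of depth $t$ are simulable for all programs, then so are their means for all seeded programs. Indeed, regard the seeds as part of the instance, let the simulating rule draw them as additional seeds of its own, and apply Jensen's inequality.

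The three lemmas are proved in Appendices~\ref{app:virtual}--\ref{app:nonlinear}. Their bounds hold on every instance.

\begin{lemma}[Reaction]
\label{lem:react}
Let $g$ be a bounded example readout of depth $t<T$ of a rule of width $\gamma$. For every $\varepsilon>0$, some rule of width $\gamma$ has a register with $\|\E h^{t+1}-X\tp\E g\|\le\varepsilon$.
\end{lemma}

\begin{lemma}[Products]
\label{lem:prod}
Let $v^A,v^B$ be bounded scalar readouts of depth $t$, on the same side, of rules with widths $\gamma_A+\gamma_B\le1/(4T)$. For every $\varepsilon>0$, some rule of width $\gamma_A+\gamma_B$ has a bounded readout $\hat v$ of depth $t$ on that side with $\|\E\hat v-(\E v^A)(\E v^B)\|\le\varepsilon$, the product being entrywise.
\end{lemma}

\begin{lemma}[Nonlinearities]
\label{lem:nonlin}
Fix a side and a depth $t$. Suppose that the means of the fields of all seeded programs, on this side and at this depth, are simulable by fields of the same kind. Then the readouts of all programs on this side and at this depth are simulable by readouts of the same kind, and bounded ones by bounded ones.
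\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show by induction on $t$ that the registers and synapse readouts of depth $t$ of every program are simulable by objects of the same kind and depth. For $t=0$ there are no registers, and readouts are computed exactly.

Assume the claim at depth $t<T$. By (d) and $\|X\|_{\rm op}\le\rho$, the hypothesis of Lemma~\ref{lem:nonlin} holds on the example side. Hence $G_{t+1}(y,u^{t+1})$ is simulable by bounded example readouts of depth $t$. By Lemma~\ref{lem:react}, $h^{t+1}$ is simulable by registers. Facts (c) and (d) now give the hypothesis of Lemma~\ref{lem:nonlin} on the synapse side at depth $t+1$, and that lemma completes the step.

At $t=T$ we obtain $\|\E\hat v-v\|\le\varepsilon$. Equation~(\ref{eq:subg}) gives $\E\|\hat v-\E\hat v\|^2\le C$, and (\ref{eq:main}) follows from the independence of the replicas.
\end{proof}

\section{Performance}
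\label{sec:perf}

Theorem~\ref{thm:main} transfers offline guarantees to replicated online learning. For instance, gradient descent for logistic regression with a fixed ridge penalty converges at a rate independent of $K$. The replica average can therefore approximate the exact minimizer on every instance with labels $\pm1$.

For binary weights we use a majority vote, as in Ref.~\cite{ANS}. If $|\hat v_k|\le C_0$, each replica reports a random sign with mean $\hat v_k/C_0$, and $\bar b_k$ is the majority of the $n$ signs. For any $b\in\{\pm1\}^K$, the fraction of synapses with $b_k\E\hat v_k<1/2$ is at most $4\|\E\hat v-b\|^2$. Applying Hoeffding's inequality to the others gives
\begin{equation}
\frac1K\sum_k\mathbb P(\bar b_k\ne b_k)\le4\|\E\hat v-b\|^2+e^{-n/8C_0^2}.
\label{eq:vote}
\end{equation}

Let $\epsilon_B(\alpha)$ be the limiting Bayes generalization error for a Gaussian teacher~\cite{OH,Barbier}. Let $\alpha_{\rm MP}$ be the load above which the state evolution for a binary teacher, Eq.~(\ref{eq:se}), converges to overlap one. Numerically $\alpha_{\rm MP}\approx1.493$~\cite{Barbier}.

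\begin{corollary}
\label{cor:perc}
Consider Gaussian patterns with $N/K\to\alpha>0$, and fix $\varepsilon>0$. In each case below there are an online rule and a number of replicas, both independent of $K$, such that the statement holds in expectation for all large $K$.
\begin{enumerate}
\item[(i)] For a Gaussian teacher, the replica average has generalization error at most $\epsilon_B(\alpha)+\varepsilon$.
\item[(ii)] For a binary teacher and $\alpha>\alpha_{\rm MP}$, the majority vote differs from the teacher in at most $\varepsilon K$ weights.
\item[(iii)] For random labels and $\alpha<0.327$, the majority vote stores all but at most $\varepsilon N$ patterns.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:perc}. Parts (i) and (ii) close the two gaps between online and offline learning quoted in the Introduction. The constant in (iii) comes from a computer-assisted bound of Jo and Lee~\cite{JL}, whose algorithm reads the columns of $X$ rather than the examples. Any program that achieves a fixed positive margin with nearly binary weights at a higher load would improve it.

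The proof of Theorem~\ref{thm:main} gives no useful bound on $n$. For the linear iteration underlying least squares, an explicit construction is possible. It also shows that rapid growth with $T$ cannot be avoided, for the same reason as in graph streams~\cite{CKKP}.

\begin{proposition}
\label{prop:lin}
Let $T\ge2$, $\|X\|_{\rm op}\le1$ and $v=(X\tp X)^{T-1}X\tp y$. If each replica runs a randomly chosen online rule with polynomial maps, one can achieve $\E\bar v=v$ and $\E|\bar v-v|^2\le T^{4T}|y|^2/n$. Conversely, with any measurable maps and any number of stages, achieving $\E|\bar v-v|^2\le16^{-T}|y|^2$ for all such $X$ and $y$ requires $n\ge3\,T!/4$.
\end{proposition}

This is proved in Appendix~\ref{app:lin}.

\section{Conclusions}
\label{sec:concl}

Within the class of Lipschitz first-order algorithms with bounded modulation functions, a fixed number of epochs can be exchanged for a fixed number of independent orders of presentation. This holds to any fixed mean-square accuracy on every dataset satisfying (\ref{eq:instance}). The advantage of offline over online MP is thus recovered by replicas that interact only in the final average. By the converse remark after Theorem~\ref{thm:main}, plain averaging of such rules cannot exceed offline programs either.

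Three questions remain open. The first is how many replicas nonlinear programs really need. The second is whether a slowly growing number of replicas can remove the last $\varepsilon N$ errors in the storage problem. The third is how much of the gap is closed by the simple rule of Ref.~\cite{ANS}, which has none of the corrections used here.

\appendix

\section{Virtual Presentation of an Example}
\label{app:virtual}

Call a rule \emph{regular} if it has three properties. Its maps, including the readouts considered, are smooth with bounded derivatives of every positive order. Each $G_t$ vanishes near the ends of $I_t$. Each register contains an additive noise $\sigma z^t$, where $\sigma>0$ and $z^t$ is a new standard Gaussian array used nowhere else. (Formally the noise is part of the maps $\psi$.)

Mollification approximates Lipschitz maps uniformly, and $G_t$ is uniformly small near the ends of $I_t$. By (b), any rule can therefore be made regular, with the same width and an arbitrarily small change in its means.

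Consider a finite sequence of regular stages $j=1,2,\dots$. A \emph{schedule} $\mathbf e$ assigns to each pair $(\mu,j)$ a mark $e^j_\mu$ or the symbol $\emptyset$. Its run is given by
\begin{equation}
h^j_k=\sigma z^j_k+\sum_\mu x_{\mu k}G_j(y_\mu,e^j_\mu,u^j_\mu),\qquad G_j(\cdot,\emptyset,\cdot)=0 .
\end{equation}
A schedule may use an example at several stages. With $\tilde z^j$ an independent copy of $z^j$, define
\begin{equation}
W^j_\mu(e)=\exp\Big[\sigma^{-1}G_j(y_\mu,e,u^j_\mu)\cdot\sum_kx_{\mu k}\big(z^j_k+{\rm i}\tilde z^j_k\big)\Big].
\label{eq:W}
\end{equation}
Let $\Psi$ be a function of polynomial growth of the registers and of $\zeta$. Let $\mathbf e'$ be obtained from $\mathbf e$ by filling a set $P$ of empty pairs with marks $e'^j_\mu$. Then, averaging over $\zeta,z,\tilde z$,
\begin{equation}
\E_{\mathbf e}\Big[\Psi\prod_{(\mu,j)\in P}W^j_\mu(e'^j_\mu)\Big]=\E_{\mathbf e'}\Psi .
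\label{eq:girsanov}
\end{equation}

To see this, put $s^j_k=\sigma^{-1}\sum_{\mu:(\mu,j)\in P}x_{\mu k}G_j(y_\mu,e'^j_\mu,u^j_\mu)$. This is a bounded function of $\zeta$ and of the noises before stage $j$. Averaging over $\tilde z$ turns the product of weights into $\exp\sum_j(s^j\cdot z^j-|s^j|^2/2)$. By the Cameron--Martin--Girsanov formula, under this density the arrays $z^j-s^j$ are standard Gaussian and independent of each other and of $\zeta$. Substituting $\sigma z^j=\sigma(z^j-s^j)+\sigma s^j$ in the run of $\mathbf e$ gives the run of $\mathbf e'$, which proves (\ref{eq:girsanov}).

The imaginary noise supplies the cross terms between examples in $|s^j|^2$. Each weight therefore involves only one example and can be evaluated when that example arrives, even if stage $j$ is already over.

\begin{proof}[Proof of Lemma~\ref{lem:react}]
Make the rule regular and discard its stages after $t$. Give each example an independent second mark $e'_\mu$, as part of its seed, and put $W_\mu=\prod_{j\le t}W^j_\mu(e'_\mu)$. Let $\omega$ be Lipschitz, vanishing outside $I_{t+1}$, with integral one.

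If $\tau_\mu\in I_{t+1}$, the first $t$ stages run without example $\mu$. By (\ref{eq:girsanov}), the weight $W_\mu$ reinserts it with the mark $e'_\mu$. Hence
\[
\E\big[\omega(\tau_\mu)\,g_\mu\operatorname{Re}W_\mu\big]=\E g_\mu .
\]
Take the expression in brackets as $G_{t+1}$, with the arguments $(Xz^j)_\mu$ and $(X\tilde z^j)_\mu$ clipped to $[-Q,Q]$. This map is bounded and Lipschitz. The clipped arguments are centered Gaussians of variance at most $\rho^2$, so the error tends to zero uniformly as $Q\to\infty$.
\end{proof}

\section{Derivation of the Product Rule}
\label{app:product}

We prove Lemma~\ref{lem:prod}. Make both rules regular, with independent synapse seeds, and translate the windows of $B$ by $\gamma_A$, which does not change its law. Number the stages $j=1,\dots,2t$ in the order $A_1,B_1,A_2,B_2,\dots$, and let $I_j$ denote their windows, which are disjoint. The difficulty is that independent runs of $A$ and $B$ would share some examples, while this joint run shares none.

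\subsection{Expansion in the number of shared examples}

For a function of the schedule, let $D^j_\mu$ be the operation of averaging over a random mark at $(\mu,j)$ and subtracting the value with $\emptyset$ there. Put $D^A_\mu=\sum_{j\in A}D^j_\mu$, and likewise for $B$. For $\Psi$ as in Appendix~\ref{app:virtual}, define the polynomial
\begin{equation}
F_\Psi(\theta)=\prod_\mu\big(1+D^A_\mu+D^B_\mu+\theta D^A_\mu D^B_\mu\big)\,\E_{\mathbf e}\Psi\,\Big|_{\mathbf e=\emptyset}.
\label{eq:F}
\end{equation}
Since the windows are disjoint, $1+D^A_\mu$ averages over the use of example $\mu$ by rule $A$. Thus $\theta=0$ describes the joint run and $\theta=1$ describes independent runs.

Fix an index $i$ and take $\Psi=v^A_iv^B_i$. Each factor in (\ref{eq:F}) equals $(1+D^A_\mu)(1+D^B_\mu)+(\theta-1)D^A_\mu D^B_\mu$, so
\begin{equation}
F_\Psi(\theta)=\sum_{R\subseteq\{1,\dots,N\}}(\theta-1)^{|R|}f^A_Rf^B_R,\qquad f^A_R=\E\Big[v^A_i\prod_{\mu\in R}\eta^A_\mu\Big].
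\end{equation}
Here $\eta^A_\mu=1$ if $\tau_\mu$ lies in one of the $T$ windows of $A$, an event of probability $p=T\gamma_A\le1/4$, and $\eta^A_\mu=-p/(1-p)$ otherwise. The same definitions apply to $B$.

The $\eta^A_\mu$ are independent and centered, with variance at most $1/3$. Bessel's inequality gives $\sum_R3^{|R|}(f^A_R)^2\le\sup|v^A|^2$, and likewise for $B$. By the Cauchy--Schwarz inequality, $|F_\Psi|\le C$ for $|\theta-1|\le3$, and in particular for $|\theta|\le2$. Writing $[l]$ for the coefficient of $\theta^l$, Cauchy's estimate yields
\begin{equation}
\Big|\E v^A_i\,\E v^B_i-\sum_{l\le L}F_\Psi[l]\Big|\le C2^{-L}.
\label{eq:series}
\end{equation}
It remains to compute these finitely many coefficients in one pass.

\subsection{Online computation of the coefficients}

Give each example an independent second mark $e'_\mu$ and put
\[
\Lambda^j_\mu=\sum_{j'}\big(W^{j'}_\mu(e'_\mu)-1\big),
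\]
where $j'$ runs over the stages before $j$ that belong to the other rule. Perturb the joint run as follows. If $\tau_\mu\in I_j$, replace $\tau_\mu$ in $G_j$ by
\begin{equation}
c_j+\frac{\tau_\mu-c_j}{1+\theta\Lambda^j_\mu},
\label{eq:stretch}
\end{equation}
where $c_j$ is the center of $I_j$ and $\Lambda^j_\mu$ is evaluated in the perturbed run. Treat $\theta$ as a formal variable. The chain rule then defines coefficients $V[l]$ for every array $V$. They involve only derivatives of the maps at the real, unperturbed values $V[0]$.

Let $\Psi$ be an entry of a field or readout of $A$ or $B$, or the product $v^A_iv^B_i$. We claim that
\begin{equation}
\E\big(\Psi[l]\big)=F_\Psi[l].
\label{eq:jets}
\end{equation}

First replace ${\rm i}$ in (\ref{eq:W}) by a real number $\kappa$, and fix $\zeta,z,\tilde z$ and the second marks. The $\Lambda^j_\mu$ are then real and bounded. For small real $\theta$ the perturbed run is an ordinary one, smooth in $\theta$ uniformly in the first marks.

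Reveal the window containing each $\tau_\mu$, and then the first marks stage by stage. Let $Q_j$ be the law of a mark conditioned on $\tau\in I_j$. Given the earlier stages, the $\Lambda^j_\mu$ are known and the marks of stage $j$ are independent. Since $G_j$ vanishes near the ends of $I_j$, a change of variable in (\ref{eq:stretch}) shows that each of them acts as a mark with law $Q_j+\theta\Lambda^j_\mu(Q_j-\delta_\emptyset)$. Moreover, integration against $|I_j|(Q_j-\delta_\emptyset)$ is the operation $D^j_\mu$. Multiplying out these laws and summing over the windows, the conditional mean of $\Psi$ is
\begin{equation}
\sum_R\theta^{|R|}\sum_{(j_\mu)_{\mu\in R}}\ \prod_{\mu\in R}D^{j_\mu}_\mu\prod_{\mu\notin R}(1+D^A_\mu+D^B_\mu)\Big[\Psi\prod_{\mu\in R}\Lambda^{j_\mu}_\mu\Big]\bigg|_{\mathbf e=\emptyset},
\label{eq:expand}
\end{equation}
where the bracket is evaluated in the unperturbed run of the schedule.

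The conditional mean of $\Psi[l]$ and the coefficient of $\theta^l$ in (\ref{eq:expand}) are entire functions of $\kappa$. They agree for real $\kappa$, hence also at $\kappa={\rm i}$. For a fixed instance both grow at most exponentially in the Gaussian seeds, so we may now average over the variables held fixed. By (\ref{eq:girsanov}), each factor $W^{j'}_\mu(e'_\mu)-1$ then becomes $D^{j'}_\mu$. Finally, the sum of $D^j_\mu D^{j'}_\mu$ over stages $j'<j$ in different rules is $D^A_\mu D^B_\mu$. This proves (\ref{eq:jets}).

The real and imaginary parts of $h^j[0],\dots,h^j[L]$ can be kept as registers. An example contributes to them only if $\tau_\mu\in I_j$. Its contribution is $x_\mu$ times a function of its label, its marks, and the projections on $x_\mu$ of $z^{j'}$, $\tilde z^{j'}$ and $m^{j'}[l]$ for $j'\le j$. For $j=A_s$ or $B_s$, these involve only the registers of stages $A_{s'},B_{s'}$ with $s'<s$. The pair $A_s,B_s$ can therefore be merged into one stage of width $\gamma_A+\gamma_B$. The readout
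\[
\hat v=\operatorname{Re}\sum_{l\le L}(v^Av^B)[l]
\]
has depth $t$, and by (\ref{eq:series}) and (\ref{eq:jets}) it has the required mean for large $L$. However, the new maps are not yet bounded or Lipschitz.

\subsection{Moment bounds and truncation}

Let $\nabla V$ be the Jacobian of a scalar array with respect to all the Gaussian seeds, and let $\|\cdot\|_{S_q}$ be the Schatten norm. Call $V$ \emph{tame} if, for every $q\ge2$,
\[
\E\sum_i|V_i|^q\le C_qK,\qquad\E\|\nabla V\|_{S_q}^q\le C_qK .
\]
Sums and entrywise products of tame arrays are tame. For products this follows from $\nabla(UV)=\operatorname{diag}(U)\nabla V+\operatorname{diag}(V)\nabla U$ and H\"older's inequality.

By (a), the unperturbed arrays have Jacobians of bounded operator norm, with at most $\max(N,K)$ rows. Bounded smooth Lipschitz functions of these arrays and of the marks are therefore tame. So are $Xz^j$, $X\tilde z^j$ and $W^j[0]$, because the entries of $Xz^j$ and $X\tilde z^j$ are centered Gaussians of bounded variance.

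We show, in the order of computation, that all coefficients with $1\le l\le L$ are tame. An entrywise step produces a polynomial in the tame arrays just listed and in earlier coefficients of positive order, so it preserves the claim.

The other steps have the form $U=XV$ or $U=X\tp V$, where $V$ is tame and $U$ is a coefficient of positive order of a field. That field belongs to only one of the two rules. If $\Psi$ is one of its entries, then $D^A_\mu D^B_\mu\E_{\mathbf e}\Psi=0$ and $F_\Psi$ is constant. Equation~(\ref{eq:jets}) thus gives $\E U=0$. The Gaussian Poincar\'e inequality $\E|f-\E f|^q\le C_q\E|\nabla f|^q$~\cite{Pisier} now yields
\[
\sum_i\E|U_i|^q\le C_q\,\E\sum_i|\nabla U_i|^q\le C_q\,\E\|\nabla U\|^q_{S_q}\le C_q\rho^q\,\E\|\nabla V\|^q_{S_q}.
\]
The middle step uses $\sum_i(MM^*)_{ii}^{q/2}\le\operatorname{Tr}(MM^*)^{q/2}$. Hence $U$ is tame.

In each new map, clip to $[-Q,Q]$ the real and imaginary parts of the arguments $Xz^j$, $X\tilde z^j$ and of the field coefficients of positive order. The map becomes bounded and Lipschitz. Both the original and the clipped values are dominated by a polynomial in these arguments times $\exp(C\sum_j|(Xz^j)_\mu|)$, the last factor being absent on the synapse side. They differ only where some argument exceeds $Q$. By the moment bounds, the mean of the change in $\|\cdot\|$ is at most $C/Q$.

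Clip the maps one at a time, from last to first. At each step the earlier maps are intact, so the moment bounds apply, and the later ones are already Lipschitz. Taking each $Q$ large enough in turn makes the total error arbitrarily small. This proves Lemma~\ref{lem:prod}. \qed

\section{Removal of the Nonlinear Bias}
\label{app:nonlinear}

We prove Lemma~\ref{lem:nonlin}. The method is a Taylor expansion about a rough estimate, with powers estimated by independent factors. This idea is known from Monte Carlo simulation~\cite{BK} and from functional estimation~\cite{KL}. Here Lemma~\ref{lem:prod} takes the place of independence.

The readout has entries $f(u_i)$, where $u$ is a field and we suppress the argument $a_k$ or $y_\mu$. By (c) we may take $f$ scalar. We may also assume $\gamma\le1/(4T)$.

Convolve $f$ in the variable $u$ with a narrow Schwartz kernel of integral one whose Fourier transform has compact support. This changes $f$ uniformly by at most $\varepsilon$ and preserves boundedness. By Bernstein's inequality we may then assume $|\partial^\beta f|\le C^{|\beta|}$ for all multi-indices $\beta\ne0$. Each derivative is Lipschitz in all its arguments.

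By hypothesis there is an online field $c$ of width $\gamma/2$ whose mean $M=\E c$ satisfies $\|f(M)-f(u)\|\le\varepsilon$. Taylor's formula and (\ref{eq:subg}) give, for every entry,
\begin{equation}
\Big|f(M)-\sum_{|\beta|<J}\frac1{\beta!}\E\big[\partial^\beta f(c)(M-c)^\beta\big]\Big|\le\frac{(C\sqrt J)^J}{J!},
\end{equation}
with $C$ independent of $J$. Fix $J$ so that the right side is at most $\varepsilon$.

The term $\beta=0$ is the mean of the readout $f(c)$. Every other term has the form $\E[\phi(c)d_1\cdots d_r]$, where $r<J$, $\phi$ is bounded and Lipschitz, and $d_s=M^{(s)}-c^{(s)}$ is a component of $M-c$. By (c), it suffices to approximate each such term arbitrarily well with width $\gamma$.

An online rule is a seeded program, so the hypothesis applies to $M$ itself. There are therefore scalar online fields $w_s$ of width $\gamma/(2J)$ with means as close to $M^{(s)}$ as we wish. For constants $L_s\ge1$ put
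\[
S_s=\E_{w_s}\big[L_s\sin\big((w_s-c^{(s)})/L_s\big)\big],
\]
where the average is over an independent run of $w_s$. The function $L\sin(x/L)$ is bounded by $L$, its first derivative by $1$ and its second by $1/L$. Hence, entrywise,
\[
|S_s-d_s|\le|\E w_s-M^{(s)}|+\frac{\Var w_s+d_s^2}{2L_s}.
\]
Now use the identity
\[
\prod_sS_s-\prod_sd_s=\sum_sS_1\cdots S_{s-1}(S_s-d_s)\,d_{s+1}\cdots d_r
\]
and the moment bounds (\ref{eq:subg}) for $c$. They give
\begin{equation}
\Big|\E\Big[\phi(c)\Big(\prod_sS_s-\prod_sd_s\Big)\Big]\Big|\le C\sum_sL_1\cdots L_{s-1}\Big(|\E w_s-M^{(s)}|+\frac{1+\Var w_s}{L_s}\Big),
\end{equation}
where $C$ does not depend on the $w_s$ or $L_s$. Once $w_s$ is chosen, its variance is uniformly bounded by (\ref{eq:subg}). Choosing $w_1,L_1,w_2,L_2,\dots$ in this order therefore makes the right side arbitrarily small in $\|\cdot\|$.

Finally, expand the sine of each difference. Then $\E[\phi(c)\prod_sS_s]$ becomes a linear combination of $2^r$ products
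\[
\E\Big[\phi(c)\prod_s\chi_s(c^{(s)}/L_s)\Big]\prod_s\E\,\tilde\chi_s(w_s/L_s),\qquad\chi_s,\tilde\chi_s\in\{\sin,\cos\}.
\]
The $r+1$ factors are means of bounded readouts of depth $t$, and their widths add up to at most $\gamma$. Applying Lemma~\ref{lem:prod} $r$ times to each product, and then (c), completes the proof. \qed

\section{Programs for the Perceptron}
\label{app:perc}

We prove Corollary~\ref{cor:perc}. Condition (\ref{eq:instance}) holds with probability tending to one, with constants $\alpha+1$ and $2+\sqrt\alpha$. All the errors considered are bounded, so the exceptional event can be ignored.

\subsection{Generalization}

Let $\lambda=\Phi'/\Phi$, let $Z$ be standard Gaussian, and put $\mathcal J(q)=\E\lambda(\sqrt qZ)$. Starting from $q_1=0$, define
\begin{equation}
r_t=\alpha\sqrt{\frac2\pi}\,\frac{\mathcal J(q_t)}{\sqrt{1-q_t}},\qquad
q_{t+1}=\frac{r_t}{1+r_t}\quad\text{or}\quad q_{t+1}=\E\tanh(r_t+\sqrt{r_t}Z),
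\label{eq:se}
\end{equation}
for a Gaussian or a binary teacher, respectively. Approximate message passing~\cite{Rangan} starts from $m^1=0$, $g^0=0$ and iterates
\[
g^t=\frac{y}{\sqrt{1-q_t}}\,\lambda\Big(y\,\frac{Xm^t-(1-q_t)g^{t-1}}{\sqrt{1-q_t}}\Big),\qquad m^{t+1}=\eta_t(X\tp g^t+r_tm^t),
\]
with $\eta_t(x)=x/(1+r_t)$ or $\tanh x$. State evolution~\cite{JM,Barbier} states that $b^0\cdot m^t/K$ and $\|m^t\|^2$ tend to $q_t$ in probability.

To obtain a program, and to meet the Lipschitz hypotheses of Ref.~\cite{JM}, truncate $g^t$ and replace the sign in the labels by a steep ramp, adjusting the Onsager coefficients accordingly. By dominated convergence, the state evolution of this iteration tends to (\ref{eq:se}) as the ramp steepens and then the truncation is removed. At fixed truncation, (b) shows that restoring the true labels has arbitrarily little effect. We thus have programs for which both $b^0\cdot v/K$ and $\|v\|^2$ are arbitrarily close to any given $q_t$.

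For a binary teacher and $\alpha>\alpha_{\rm MP}$, this makes $\|v-b^0\|$ arbitrarily small. Part (ii) follows from Theorem~\ref{thm:main} and (\ref{eq:vote}).

For a Gaussian teacher, the fixed points of (\ref{eq:se}) in $[0,1)$ solve
\[
\frac q{\sqrt{1-q}\,\mathcal J(q)}=\alpha\sqrt{2/\pi}.
\]
The inverse Mills ratio $\lambda$ is convex, with $-1<\lambda'<0$. Hence $\mathcal J\ge\lambda(0)$ and $0\le d\mathcal J/d\sqrt q\le\lambda(0)/2$, so the left side increases strictly from $0$ to $\infty$. There is a unique fixed point $q_*$, and $q_t$ increases to it.

By Ref.~\cite{Barbier} (Secs.~2.2--2.4), the Bayes-optimal overlap is the maximizer of the replica-symmetric potential whenever this is unique, and the critical points of that potential are the fixed points of (\ref{eq:se}). Here the potential increases at $0$ and tends to $-\infty$ at $1$, so its maximizer is $q_*$. Thus $\epsilon_B=\pi^{-1}\arccos\sqrt{q_*}$, and (i) follows from Theorem~\ref{thm:main}.

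\subsection{Storage}

We use the following consequence of Theorem~1.2, Lemma~4.1 and Proposition~4.3 of Ref.~\cite{JL}. Let $\mathcal B$ be a Brownian motion and $\alpha<0.327$. There is a margin $\kappa>0$ such that, for every $\varepsilon>0$, one can find times $0=s_0<\dots<s_T=1$ and bounded nonnegative Lipschitz functions $G_t$ of $(\mathcal B_{s_1},\dots,\mathcal B_{s_{t-1}})$ with
\[
\E G_t^2<\frac2{\pi\alpha},\qquad\mathbb P(Y<\kappa)\le\varepsilon,\qquad Y=\mathcal B_1+\sum_t\Delta_tG_t,\qquad\Delta_t=s_t-s_{t-1}.
\]
Adding a positive constant to each $G_t$, we may assume $\E G_t^2=2/(\pi\alpha)$.

We implement this control by blockwise majorities, in the manner of Kim and Roche~\cite{KR}. Absorb the labels into the patterns, which remain Gaussian. Split the synapses into groups of sizes $\Delta_tK+O(1)$, recorded in $a_k$. In epoch $t$, compute $g^t_\mu$ by applying $G_t$ to the path of example $\mu$, and put $h^t=X\tp g^t$. On group $t$, let $v_k$ be $h^t_k/\delta$ clipped to $[-1,1]$. Extend the path of example $\mu$ by the increment
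\[
\sum_{k\in\text{group }t}x_{\mu k}v_k-\Delta_tg^t_\mu .
\]
For every $\delta>0$ this is a program. Below, error terms hold in probability as $K\to\infty$, with constants independent of $\delta$.

Suppose that the paths before epoch $t$ are within $O(\delta)$, in $\|\cdot\|$, of independent Brownian paths. Then $\|g^t\|^2=2/\pi+O(\delta)$. Given the earlier groups, the columns in group $t$ are fresh Gaussians. Column $k$ is the sum of $h^t_kg^t/|g^t|^2$, with $h^t_k\sim\mathcal N(0,\|g^t\|^2)$, and an independent part orthogonal to $g^t$.

By the law of large numbers, the parallel parts contribute $(\Delta_t+O(\delta))g^t$ to $Xv$. The orthogonal parts contribute $(\Delta_t+O(\delta))^{1/2}$ times the projection of a fresh standard Gaussian vector. Removing this projection costs $O(K^{-1/2})$ in $\|\cdot\|$, so the supposition holds at the next epoch.

At the end, $Xv$ is within $O(\delta)$ of an array of independent copies of $Y$, and $\|v-\sgn v\|^2=O(\delta)$. By Theorem~\ref{thm:main} and (\ref{eq:vote}), $X\bar b$ can be brought arbitrarily close to the same array. By Markov's inequality, the expected fraction of patterns with $x_\mu\cdot\bar b\le0$ is then at most $2\varepsilon$, which proves (iii). \qed

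\section{Number of Replicas for a Linear Iteration}
\label{app:lin}

We prove Proposition~\ref{prop:lin}. With $\Gamma=XX\tp$,
\begin{equation}
v=\sum_{\mu_1,\dots,\mu_T}x_{\mu_T}\Gamma_{\mu_T\mu_{T-1}}\cdots\Gamma_{\mu_2\mu_1}y_{\mu_1}.
\label{eq:walks}
\end{equation}
Take $\gamma=1/T$ and fix a partition $\Pi$ of $\{1,\dots,T\}$. Put $u^1=y$ and $u^t=Xh^{t-1}$ for $t>1$. If $t$ is not the largest element of its block, let $h^t=z^t$, a Gaussian probe as in stochastic trace estimation~\cite{Hutchinson}. If $t$ is the largest element of the block $P$, let
\[
h^t=T\sum_{\mu:\tau_\mu\in I_t}x_\mu u^t_\mu\prod_{s\in P\setminus\{t\}}u^s_\mu\,(x_\mu\cdot z^s).
\]

Each $h^s$ with $s<T$ is read exactly once, so $h^T$ expands into a sum over one example per block. Let $\mu_s$ be the example of the block containing $s$. Each probe $z^s$ occurs twice, and averaging it gives $\Gamma_{\mu_{s+1}\mu_s}$. Averaging the times keeps, with weight one, the terms in which different blocks have different examples. Thus $\E h^T$ is the part of (\ref{eq:walks}) whose pattern of coincident indices is $\Pi$.

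For the second moment, fix the times and apply Wick's formula to $|h^T|^2$. There are $3^{T-|\Pi|}$ terms. Each is $T^{2|\Pi|}$ times a sum over the labelings of a multigraph whose vertices are the blocks of two copies of $\Pi$. Edges carry $\Gamma$, and labels are restricted to the appropriate windows. The graph is connected, since each register that is not a probe is read by a later-ending block and the two final blocks are joined. All degrees are even, except at the two vertices carrying $y$, so an Euler trail joins these two.

Give each visit of the trail its own index, and force repeated visits to agree through $\delta_{\mu\nu}=\E\epsilon_\mu\epsilon_\nu$, using independent vectors of random signs. The sum becomes an average of expressions $y\tp E_0\Gamma E_1\cdots\Gamma E_ry$ with diagonal contractions $E_i$, and is at most $|y|^2$. Hence $\E|h^T|^2\le T^{2T}|y|^2$. Each replica chooses $\Pi$ uniformly and multiplies $h^T$ by the number of partitions, which is at most $T^T$. This gives the upper bound.

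For the lower bound, take synapses $0,\dots,T$ and examples $1,\dots,T$. Let $x_{\mu k}=1/2$ for $k\in\{\mu-1,\mu\}$ and zero otherwise, and let $y=\pm(1,0,\dots,0)$. Then $\|X\|_{\rm op}\le1$ and $v_T=\pm2\cdot4^{-T}$. An example reads and changes only its two synapses. The output of a replica at synapse $T$ can therefore depend on the sign only if $\tau_1<\dots<\tau_T$.

With probability at least $1-n/T!$ no replica has this order, and $\bar v_T$ is the same for both signs. For one of the signs, $\E|\bar v-v|^2\ge4\cdot16^{-T}(1-n/T!)$, which gives the claim. \qed

\end{document}
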